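\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}[corollary]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[corollary]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}

\title{Spectral Consequences of Network Specialization via Closed Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the specialization model of network growth, a base set of vertices is held fixed and each chain of components that leaves the base and returns to it is given its own copy of those components. Bunimovich, Passey, Smith, and Webb showed that, for a finite directed graph with real weights, this changes the spectrum by exactly the eigenvalues of the components gained or lost. Here we give a short proof of this theorem. Closed walks that meet the base lift uniquely to the specialized graph, and the theorem follows by comparing traces. We also give a short proof of their description of the eigenvectors, for eigenvalues that belong to none of the components, and we deduce their theorem that specialization preserves the intrinsic stability of networks with additive interactions.
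\end{abstract}

\section{Introduction}

A network changes in two ways: its elements change state, and its pattern of connections is rebuilt as it grows. Eigenvalues tie the two together, since they are determined by the connections and in turn govern properties such as stability. For any model of growth it is therefore natural to ask what the model does to the spectrum.

In the \emph{specialization model} of Bunimovich, Smith, and Webb \cite{BSW}, a subnetwork that serves several purposes is replaced by several copies, each serving one. For this model the question has an exact answer. The main spectral theorem of Bunimovich, Passey, Smith, and Webb \cite[Theorem 1]{BPSW} says that each new copy of a component contributes its own eigenvalues, each discarded component takes its eigenvalues away, and nothing else changes. They also determine the eigenvectors for eigenvalues that belong to no component \cite[Theorem 2]{BPSW}, and show that intrinsically stable networks with additive interactions remain intrinsically stable \cite[Theorem 4]{BPSW}. The spectral theorem, the stability theorem, and the first part of the eigenvector theorem appear earlier in a preprint of Bunimovich and Webb \cite{BW16}, which builds on their isospectral expansions \cite{BW12}. A related one-vertex operation is studied by King, Smith, and Webb \cite{KSW}.

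The proofs of the spectral theorem known to us, those of \cite{BW16,BPSW}, treat one component at a time. In \cite{BPSW} the case of a single component is settled by comparing the Schur complements of two block matrices. A stepwise procedure is then introduced for the general case, and one must show that it preserves the branches of the graph, that it terminates, and that it ends at the specialized graph. The eigenvector theorem takes several further pages, which use isospectral reductions and an expansion of the inverse of a block triangular matrix.

Our proof treats all components at once. A closed walk either meets the base, in which case it occurs exactly once in the specialized graph, or stays in a single component, in which case it occurs once in each copy of that component. Written in terms of traces, this sentence is the spectral theorem (see Section \ref{sec3}, Theorem \ref{thm:spec}). The proof needs no determinant identity, matrix inverse, intermediate graph, or induction. For the eigenvector theorem we write down the new eigenvector and check it, using one short induction (see Theorem \ref{thm:vec}). Both theorems are proved in the generality of \cite{BPSW}, and the stability theorem follows (see Section \ref{sec4}, Theorem \ref{thm:stab}).

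The ingredients are classical, and only their application to specialization is claimed here. That closed walks determine the nonzero spectrum is a basic fact of symbolic dynamics \cite{BL,LM}; Bisson and Tsemo \cite{BT} state it for graph maps that are bijective on closed walks. Cutting walks at their visits to a vertex set underlies the rome method of Block, Guckenheimer, Misiurewicz, and Young \cite{BGMY}. Closest to our point of view is the work of Kempton, Sinkovic, Smith, and Webb \cite[Section 3.2]{KSSW}, who interpret the isospectral reduction as a generating function for non-returning walks, called excursions below (see also \cite{KT,Mol}).

Section \ref{sec2} recalls the model and Section \ref{sec3} states the spectral results. Section \ref{sec4} applies them to stability, and Section \ref{sec5} treats partial specializations whose pieces share no branch. The proofs of the spectral results are in Section \ref{sec6}, and Section \ref{sec7} closes with some remarks.

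\section{The Specialization Construction}\label{sec2}

Throughout, $G=(V,E,\omega)$ is a finite directed graph, with loops allowed and with weights $\omega:E\to\mathbb{R}$, which may be zero or negative. We fix a \emph{base} $B\subseteq V$ and write $G|_{\bar B}$ for the subgraph induced on $\bar B=V\setminus B$. By a \emph{component} we mean a strongly connected component of $G|_{\bar B}$. An edge is a \emph{link} unless both of its ends lie in the same component. In particular, every edge with an end in $B$ is a link.

Distinct components cannot be reached from one another within $G|_{\bar B}$ in both directions. We may therefore number them $C_1,\dots,C_m$ so that
\begin{equation}\label{eq:order}
\text{every link from $C_i$ to $C_j$ has $i<j$.}
\end{equation}
The next two definitions are those of \cite{BSW,BPSW}.

\begin{definition}\label{def:branch}\textbf{(Component Branches)}
A \emph{branch} is a sequence
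\[
\beta=(e_0,D_1,e_1,\dots,D_r,e_r),\qquad r\geq0,
\]
of links $e_j$ and components $D_j$ such that $e_0$ starts in $B$, $e_r$ ends in $B$, and for $1\le j\le r$ the link $e_{j-1}$ ends in $D_j$ and the link $e_j$ starts in $D_j$.
\end{definition}

A branch with $r=0$ is an edge between base vertices. By \eqref{eq:order} the components in a branch are automatically distinct, so there are finitely many branches. We regard each as a weighted subgraph of $G$.

\begin{definition}\textbf{(Graph Specialization)}
The \emph{specialization} $\mathcal{S}_B(G)$ is built from the vertex set $B$ by attaching, for every branch $\beta$, a new copy of the components and links of $\beta$, with their weights. Vertices of $B$ are not copied, and all of them are kept. We write $Z_\beta$ for the copy of the component $Z$ that belongs to $\beta$, and $\tau:\mathcal{S}_B(G)\to G$ for the map that fixes $B$ and sends each copied vertex or edge to its original.
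\end{definition}

\begin{example}\label{ex:1}\textbf{(Constructing a Specialization)}
Let $G$ have vertices $a,b,c$, a loop at $c$, and edges in both directions between $c$ and each of $a,b$, all of weight $1$. For $B=\{a,b\}$ the only component is $c$ with its loop. There are four branches $\beta_{pq}$, one for each choice of $p,q\in B$, running from $p$ through $c$ to $q$. Thus $\mathcal{S}_B(G)$ has four copies $c_{pq}$ of $c$, each with a loop, an edge from $p$, and an edge to $q$.
\end{example}

\section{Spectral Properties of Specialized Graphs}\label{sec3}

Let $A$ be the adjacency matrix of $G$, so that $A_{ij}$ is the weight of the edge from $j$ to $i$, or $0$ if there is none. Let $\hat A$ be the adjacency matrix of $\mathcal{S}_B(G)$ and $A_Z$ that of a component $Z$. The \emph{spectrum} $\sigma(G)$ is the multiset of eigenvalues of $A$, counted with algebraic multiplicity, and $\rho(G)$ is the spectral radius ($0$ for the empty graph). In a union of multisets the multiplicities are added, and an exponent $k$ multiplies them by $k$. The exponent $-1$ thus means removal.

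\begin{theorem}\label{thm:spec}\textbf{(Spectra of Specialized Graphs \cite{BW16,BPSW})}
For any graph $G$ and base $B$, let $n_i\geq 0$ be the number of copies of $C_i$ in $\mathcal{S}_B(G)$. Then
\[
\sigma(\mathcal{S}_B(G))=\sigma(G)\cup\sigma(C_1)^{n_1-1}\cup\dots\cup\sigma(C_m)^{n_m-1}.
\]
\end{theorem}

The proof is in Section \ref{sec6}. The consequence needed for dynamics is the following.

\begin{corollary}\label{cor:rad}\textbf{(Spectral Radius of Specialized Graphs)}
If $G$ has nonnegative weights, then $\rho(\mathcal{S}_B(G))\le\rho(G)$. Equality holds if, in addition, every component lies on a branch.
\end{corollary}

\begin{proof}
The spectral radius of a nonnegative matrix is at least that of any principal submatrix \cite[Section 8.1]{HJ}, so $\rho(C_i)\le\rho(G)$. By Theorem \ref{thm:spec}, every eigenvalue of $\mathcal{S}_B(G)$ is an eigenvalue of $G$ or of some $C_i$, which gives the inequality. If all $n_i\geq1$, then also $\sigma(G)\subseteq\sigma(\mathcal{S}_B(G))$.
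\end{proof}

In \cite[Corollary 3.1]{BPSW} equality is stated for all graphs with positive weights, but some extra condition is needed. Let $a$ and $c$ carry loops of weights $1$ and $2$, let the only other edge run from $a$ to $c$, and take $B=\{a\}$. Then $c$ lies on no branch, and the spectral radius drops from $2$ to $1$. Only the inequality is needed for stability.

We turn to eigenvectors. Call $B$ and the components \emph{blocks}, and write $\mathbf{u}_D$ for the restriction of a vector $\mathbf{u}$ to the vertices of $D$. For a link $e$ from the block $D$ to the block $D'$, written $e:D\to D'$, let $Y_e$ be the matrix with rows indexed by $D'$ and columns by $D$ that has $\omega(e)$ in the position of $e$ and zeros elsewhere.

\begin{definition}\textbf{(Incoming Branches, Outgoing Branches, and Transfer Matrices)}
Let $\beta=(e_0,D_1,\dots,D_r,e_r)$ be a branch and let $Z=D_k$. The \emph{incoming} and \emph{outgoing branches} of $\beta$ at $Z$ are
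\[
\In(\beta,Z)=(e_0,D_1,\dots,e_{k-1},D_k),\qquad \Out(\beta,Z)=(D_k,e_k,\dots,D_r,e_r).
\]
For $\lambda\notin\sigma(G|_{\bar B})$ the \emph{eigenvector transfer matrix} is
\[
T(\beta,Z,\lambda)=(\lambda I-A_{D_k})^{-1}Y_{e_{k-1}}\cdots(\lambda I-A_{D_1})^{-1}Y_{e_0}.
\]
\end{definition}

The inverses exist because \eqref{eq:order} makes the adjacency matrix of $G|_{\bar B}$ block triangular, so that $\sigma(G|_{\bar B})=\sigma(C_1)\cup\dots\cup\sigma(C_m)$.

\begin{theorem}\label{thm:vec}\textbf{(Eigenvectors of Specialized Graphs \cite{BPSW})}
Suppose $A\mathbf{u}=\lambda\mathbf{u}$, where $\mathbf{u}\neq0$ and $\lambda\notin\sigma(G|_{\bar B})$. Then $\hat A\mathbf{v}=\lambda\mathbf{v}$ for a vector $\mathbf{v}\ne0$ with the following properties.
\begin{itemize}
\item[(i)] $\mathbf{v}_B=\mathbf{u}_B$.
\item[(ii)] For every branch $\beta$ and component $Z$ of $\beta$, we have $\mathbf{v}_{Z_\beta}=T(\beta,Z,\lambda)\mathbf{v}_B$. In particular, $\mathbf{v}$ agrees on copies of $Z$ that have the same incoming branch.
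\item[(iii)] For every branch $\beta$ and component $Z$ of $\beta$,
\[
\mathbf{u}_Z=\sum_\gamma\mathbf{v}_{Z_\gamma}=\sum_\gamma T(\gamma,Z,\lambda)\mathbf{v}_B,
\]
where $\gamma$ runs over the branches through $Z$ with $\Out(\gamma,Z)=\Out(\beta,Z)$.
\end{itemize}
\end{theorem}

This is also proved in Section \ref{sec6}.

\begin{example}
In Example \ref{ex:1} we have $\sigma(G)=\{2,0,-1\}$, and the component has spectrum $\{1\}$. Hence $\sigma(\mathcal{S}_B(G))=\{2,0,-1,1,1,1\}$. For $\lambda=2$ the eigenvector $(u_a,u_b,u_c)=(1,1,2)$ becomes the vector of all ones. The entry $u_c=2$ is recovered by adding the entries at $c_{aa}$ and $c_{ba}$, the two copies that lead to $a$.
\end{example}

\section{Network Growth and Stability}\label{sec4}

Let $X=X_1\times\dots\times X_n$ be a product of closed, possibly unbounded, intervals. Following \cite{BPSW}, we consider dynamical networks $F:X\to X$ with \emph{additive interactions},
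\begin{equation}\label{eq:net}
F_i(\mathbf{x})=\sum_{j=1}^nA_{ij}f_{ij}(x_j),
\end{equation}
where $A\in\{0,1\}^{n\times n}$ and each $f_{ij}:X_j\to\mathbb{R}$ is $C^1$ with bounded derivative. The graph $G$ that has an edge of weight $1$ from $j$ to $i$ whenever $A_{ij}=1$ is the \emph{graph of interactions}.

\begin{definition}\textbf{(Specialization of a Dynamical Network)}
The \emph{specialization} of $F$ over $B$ is the map $\hat F$ on $\hat X=\prod_iX_{\tau(i)}$ given by
\[
\hat F_i(\mathbf{y})=\sum_j\hat A_{ij}f_{\tau(i)\tau(j)}(y_j),
\]
where $i$ and $j$ run over the vertices of $\mathcal{S}_B(G)$.
\end{definition}

As in \cite{BPSW}, iterating $\hat F$ presupposes that $\hat F(\hat X)\subseteq\hat X$. This is automatic when $X=\mathbb{R}^n$, and it plays no part in the proof below.

\begin{definition}\textbf{(Intrinsic Stability)}
The \emph{stability matrix} $\Lambda$ of $F$ has entries $\Lambda_{ij}=\sup_X|\partial F_i/\partial x_j|$. The network is \emph{intrinsically stable} if $\rho(\Lambda)<1$.
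\end{definition}

An intrinsically stable network has a globally attracting fixed point \cite{BW12}, which is the reason for interest in the next result.

\begin{theorem}\label{thm:stab}\textbf{(Intrinsic Stability Under Specialization \cite{BW16,BPSW})}
If a network of the form \eqref{eq:net} is intrinsically stable, then so is its specialization over any base.
\end{theorem}

\begin{proof}
We deduce this from Corollary \ref{cor:rad}, as is done in \cite{BPSW}. Give each edge of $G$, say from $j$ to $i$, the new weight $\sup|f_{ij}'|\geq0$. The resulting graph has adjacency matrix $\Lambda$. Branches do not depend on weights, so its specialization has the adjacency matrix with entries $\hat A_{ij}\sup|f'_{\tau(i)\tau(j)}|$. This is the stability matrix $\hat\Lambda$ of $\hat F$. Hence $\rho(\hat\Lambda)\le\rho(\Lambda)<1$.
\end{proof}

\section{Variants of Specialization}\label{sec5}

The branches need not all be separated. Partition them into classes and let the \emph{piece} $H_j\subseteq G$ be the union of the branches in the $j$th class. Attaching one copy of each piece to $B$ gives a \emph{partial specialization} $\mathcal{P}_B(G)$ in the sense of \cite[Section 5]{BPSW}.

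\begin{prop}\label{prop:partial}\textbf{(Spectra of Partial Specializations)}
Suppose that no branch is a subgraph of $H_j$ for more than one $j$. Then Theorem \ref{thm:spec} holds with $\mathcal{P}_B(G)$ in place of $\mathcal{S}_B(G)$.
\end{prop}

The proof follows that of Theorem \ref{thm:spec} in Section \ref{sec6}. The hypothesis is not stated in \cite{BPSW}, but it cannot be omitted. In Example \ref{ex:1}, the classes $\{\beta_{aa},\beta_{bb}\}$ and $\{\beta_{ab},\beta_{ba}\}$ both have union $G$. The partial specialization then has the eigenvalue $(1+\sqrt{17})/2$, which belongs neither to $G$ nor to its component.

\section{Closed Walks and Proofs}\label{sec6}

A \emph{walk} is a nonempty finite sequence of edges, each starting where the previous one ends. Its \emph{weight} is the product of the weights of its edges. An \emph{excursion} is a walk that starts and ends in $B$ and does not visit $B$ in between. A \emph{closed walk of length $k$} is a walk $f_1,\dots,f_k$ that ends where it starts; we read its indices modulo $k$. By the rule for multiplying matrices, $\tr A^k$ is the total weight of the closed walks of length $k$ in $G$. A \emph{lift} of a walk in $G$ is a walk in $\mathcal{S}_B(G)$ that $\tau$ maps to it. Lifts have the same length and weight as the original, and visit $B$ at the same times and vertices.

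\begin{proof}[Proof of Theorem \ref{thm:spec}]
\emph{Every excursion of $G$ has exactly one lift.} Indeed, its first and last edges are links, and between consecutive links it stays in one component. Its links, in order, therefore form a branch $\beta$, and it can be retraced in exactly one way in the copy of $\beta$. It has no other lift, because an excursion of $\mathcal{S}_B(G)$ that enters the copy of a branch can return to $B$ only by crossing the links of that branch in order.

A closed walk that meets $B$ is cut by its visits to $B$, read cyclically, into excursions. Lifting each of these and keeping the indices gives its unique lift, which is again closed. Hence $\tau$ is a weight-preserving bijection between the closed walks of length $k$ that meet $B$ in the two graphs. The closed walks that avoid $B$ are those inside a single component of $G|_{\bar B}$ or, in $\mathcal{S}_B(G)$, inside a single copy of one. Therefore
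\begin{equation}\label{eq:trace}
\tr p(\hat A)-\sum_{i=1}^m n_i\tr p(A_{C_i})=\tr p(A)-\sum_{i=1}^m\tr p(A_{C_i})
\end{equation}
for $p(z)=z^k$ with $k\geq1$. For $p=1$ both sides equal $|B|$. By linearity, \eqref{eq:trace} holds for every complex polynomial $p$.

Given $\mu\in\mathbb{C}$, choose $p$ to equal $1$ at $\mu$ and $0$ at every other eigenvalue of the matrices in \eqref{eq:trace}. For each of these matrices $M$, the number $\tr p(M)$ is then the multiplicity of $\mu$ in $\sigma(M)$. So \eqref{eq:trace} says that $\mu$ has the same multiplicity on both sides of the asserted formula.
\end{proof}

If $n_i=0$, then no excursion visits $C_i$, so no closed walk through $C_i$ leaves it. Such a $C_i$ is a strongly connected component of $G$ itself. The eigenvalues removed in Theorem \ref{thm:spec} are thus all present in $\sigma(G)$, and the order of the unions and removals does not matter.

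\begin{proof}[Proof of Proposition \ref{prop:partial}]
In $\mathcal{P}_B(G)$, an excursion or a closed walk avoiding $B$ stays in the copy of one piece. A piece contains each component entirely or not at all, so it contains an excursion of $G$ if and only if it contains the branch of that excursion. By hypothesis exactly one piece does. Thus excursions lift uniquely, and the rest of the preceding proof applies unchanged.
\end{proof}

For Theorem \ref{thm:vec} we need one more term. A \emph{route} to a component $Z$ is a sequence $(e_0,D_1,\dots,e_{k-1},D_k)$ of links and components, joined as in Definition \ref{def:branch}, with $e_0$ starting in $B$ and $D_k=Z$. It need not extend to a branch. By convention, the only route to $B$ is the empty one. If $\alpha$ is a route to $D$ and $e:D\to D'$ is a link, then continuing $\alpha$ along $e$ gives a route $\alpha e$ to $D'$ when $D'$ is a component, and a branch $\alpha e$ when $D'=B$. Every nonempty route and every branch arises in this way exactly once.

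\begin{proof}[Proof of Theorem \ref{thm:vec}]
Assign a vector to each route by
\begin{equation}\label{eq:rec}
\mathbf{x}_\emptyset=\mathbf{u}_B,\qquad (\lambda I-A_Z)\,\mathbf{x}_{\alpha e}=Y_e\mathbf{x}_\alpha\quad\text{for each route $\alpha e$ to a component $Z$}.
\end{equation}
We claim that for every block $D$,
\begin{equation}\label{eq:sum}
\mathbf{u}_D=\sum_{\text{routes $\alpha$ to $D$}}\mathbf{x}_\alpha .
\end{equation}
This holds for $D=B$. For a component $Z$ we may assume, by induction along the order \eqref{eq:order}, that it holds for every block with a link to $Z$. The rows of $A\mathbf{u}=\lambda\mathbf{u}$ indexed by $Z$ then give
\[
(\lambda I-A_Z)\mathbf{u}_Z=\sum_{e:D\to Z}Y_e\mathbf{u}_D
=\sum_{\text{routes $\alpha e$ to $Z$}}Y_e\mathbf{x}_\alpha
=(\lambda I-A_Z)\sum_{\text{routes $\alpha e$ to $Z$}}\mathbf{x}_{\alpha e},
\]
where the first sum is over all links that end in $Z$. Cancelling $\lambda I-A_Z$ proves \eqref{eq:sum}. In particular $\mathbf{u}_B\neq0$, since otherwise every $\mathbf{x}_\alpha$, and hence $\mathbf{u}$, would vanish.

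Now put $\mathbf{v}_B=\mathbf{u}_B$ and $\mathbf{v}_{Z_\beta}=\mathbf{x}_{\In(\beta,Z)}$. Exactly one edge enters $Z_\beta$ from outside, so the equation $\hat A\mathbf{v}=\lambda\mathbf{v}$ on $Z_\beta$ is \eqref{eq:rec}. The edges of $\mathcal{S}_B(G)$ that end in $B$ are the copies of the last links of the branches, one for each branch. So by \eqref{eq:sum},
\[
(\hat A\mathbf{v})_B=\sum_{\text{branches }\alpha e}Y_e\mathbf{x}_\alpha=\sum_{e:D\to B}Y_e\mathbf{u}_D=(A\mathbf{u})_B=\lambda\mathbf{v}_B .
\]
Thus $\mathbf{v}$ is an eigenvector satisfying (i). Unwinding \eqref{eq:rec} gives (ii). Finally, the branches with a given outgoing branch at $Z$ are obtained, once each, by placing an arbitrary route to $Z$ in front of it. Hence (iii) is \eqref{eq:sum} with $D=Z$.
\end{proof}

\section{Concluding Remarks}\label{sec7}

Specialization multiplies the components of a network but leaves its excursions from the base unchanged, and this is what controls the spectrum. Once excursions are known to lift uniquely, the proof of Theorem \ref{thm:spec} makes no further use of how the copies are joined. The same count shows that $\det(zI-A)/\det(zI-A_{\bar B})$, where $A_{\bar B}$ is the adjacency matrix of $G|_{\bar B}$, is unchanged by any transformation that keeps $B$ and matches excursions bijectively, preserving their ends, lengths, and weights. Proposition \ref{prop:partial} is one instance, and the same test can be applied to other models of network growth.

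\end{document}
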